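# Greedy Multi-Armed Bandits with Irrelevant Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner who chooses among $K$ arms for $T$ rounds and always takes the arm with the highest predicted reward. This greedy policy is known to suffer linear regret in the ordinary multi-armed bandit. Its successes in contextual problems are explained by contexts that move the true rewards, so that different arms are best at different times. Whether contexts with no effect on rewards can also replace exploration has remained unsettled.

We show that they can. Suppose the learner fits each arm by ridge regression on an intercept and $m$ Gaussian covariates that are independent of all rewards. With $m$ and the warm start polylogarithmic in $T$, the greedy policy has regret $\widetilde O(\sqrt{KT})$ on every instance, which is minimax optimal up to logarithmic factors. We also find its exact regret exponent. For fixed $K$ and ridge penalty $\sqrt m/\kappa$, the worst-case regret is $T^{\max\{1/2,\;1-\kappa^2/5\}+o(1)}$. The constant 5 measures the bias that the policy creates by selecting its own data. With separate covariates for each arm, even unpenalized least squares has regret $\widetilde O(K^{1/4}T^{3/4})$. Finally, $o(\log T/\log\log T)$ covariates do not suffice for any penalty.

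**Key words:** multi-armed bandits, greedy policy, implicit exploration, ridge regression

## 1. Introduction

Systems that recommend products or assign treatments are often run by fitting a regression to past outcomes and taking the action with the best prediction. This *greedy* policy needs no separate exploration mechanism, and it never knowingly gives a user an inferior option. It also describes self-interested users who can see each other's outcomes. Its weakness appears already in the multi-armed bandit: a good arm with a few unlucky observations may never be tried again.

In practice, greedy policies often do better than this example suggests. They are competitive on contextual bandit benchmarks (Bietti et al. 2021). Schaul et al. (2022) give evidence that fluctuations of the fitted network supply much of the exploration in deep Q-learning. The main theoretical explanation is that diverse contexts make different arms truly optimal in different rounds (Kannan et al. 2018, Bastani et al. 2021). It leaves a basic question open. If one arm is best in every context, can the error made in fitting a needlessly large model give enough exploration for low regret?

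We answer this question for the $K$-armed bandit. *Greedy ridge regression on polylogarithmically many pure-noise covariates attains the minimax regret, up to logarithmic factors.* The policy uses no bonus, perturbs no reward and discards no data. It is a deterministic function of its observations, and the covariates are its only source of randomness besides the rewards.

The coefficients of the useless covariates are fitted to reward noise. After $n$ pulls they perturb an arm's prediction by about $1/\sqrt n$, which is the scale used by Thompson sampling. The difficulty is that the covariates that cause a pull are then used for training. An arm is observed only where its spurious coefficients are favorable, and the regression compensates by lowering the intercept. This bias has the same order as the perturbation, and it makes the next observation more selective still. The main technical step is to reduce this feedback to a scalar recursion, which we analyze sharply in both directions.

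### 1.1. Organization of the paper

Section 2 reviews earlier work, and Section 3 defines the model and the policy. Section 4 states the lower and upper bounds, and Section 5 discusses their limits. Appendix A contains the proofs. Appendix B treats non-Gaussian rewards.

## 2. Related Literature

The minimax regret of the $K$-armed bandit is of order $\sqrt{KT}$, and it is attained by policies that explore deliberately (Audibert and Bubeck 2009, Lattimore and Szepesvári 2020). Banihashem et al. (2023) quantify the failure of greedy and nearly greedy behavior. Slivkins et al. (2025) characterize when the greedy policy fails for finite reward classes, and find that failure is the common case.

Positive results for the greedy policy use either a large supply of nearly optimal arms (Bayati et al. 2020) or diverse contexts that enter the rewards (Kannan et al. 2018, Raghavan et al. 2018, Bastani et al. 2021, Kim and Oh 2024). The closest model to ours is the multiple-parameter setting of Kannan et al. (2018). Their warm start and regret bound grow polynomially as the reward-relevant perturbation shrinks, and they give instances where a long warm start is necessary. The covariate diversity condition of Bastani et al. (2021) excludes an intercept. These analyses give no comparable guarantee in our setting, where the arms differ only in their intercepts, by arbitrarily small amounts.

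Qiang and Bayati (2016) proposed adding uninformative covariates to greedy least squares in dynamic pricing. They prove logarithmic regret when demand is known at an incumbent price that is separated from the greedy prices. Under that condition every period is informative about all parameters, whereas a neglected arm yields no information. Like them and Kannan et al. (2018), we use the matrix Chernoff inequality of Tropp (2011) to control a greedy design matrix. We need it only for Theorem 4.

Thompson sampling (Agrawal and Goyal 2017), ensembles (Lu and Van Roy 2017), bootstrap methods (Kveton et al. 2019, Wan et al. 2023) and sequential random projections (Li et al. 2024) build perturbations into the algorithm. Our fitted slope resembles a multiplier bootstrap. As in analyses of Thompson sampling, we study the waiting time for an optimistic prediction. The new issue is that a single random vector both selects the arm and enters the fit. Li et al. (2026) relate the randomness of cross-validated early stopping to the allocation probabilities of two-armed Thompson sampling, which is a different mechanism. The bias of estimates from adaptively collected data is studied by Lai and Wei (1982) and Nie et al. (2018).

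To our knowledge, ours is the first $\widetilde O(\sqrt{KT})$ guarantee on arbitrary $K$-armed instances for greedy play on a standard linear regression fit. It does not improve on the rates of policies that explore deliberately.

## 3. Problem Formulation

### 3.1. Model Setting

There are $K$ arms and $T$ rounds, with $2\le K\le T$. We write $L=\log T$. The unknown means are $\mu\in[0,1]^K$. The $s$th pull of arm $a$ returns $\mu_a+\varepsilon_{a,s}$, where the $\varepsilon_{a,s}$ are independent standard normal variables.

Before choosing in round $t$, the learner sees a vector $z_{t,a}\sim N(0,I_m)$ for each arm. These vectors are independent across rounds and independent of the reward noise. In the *shared design*, $z_{t,1}=\dots=z_{t,K}$, as with attributes of a user. In the *separate design*, the $K$ vectors are independent, as with fluctuating attributes of the arms.

### 3.2. Policies and Performance Metric

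A policy chooses the arm $a_t$ from the past observations and the current covariates. Its regret and worst-case regret are
$$R_T(\mu)=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_a-\mu_{a_t}\Big),\qquad R_T^*=\sup_{\mu\in[0,1]^K}R_T(\mu).$$
The covariates carry no information, so every policy satisfies
$$R_T^*\ge\tfrac1{27}\sqrt{(K-1)T}\tag{1}$$
(Lattimore and Szepesvári 2020, Theorem 15.2).

### 3.3. Greedy Ridge Regression

The policy first pulls each arm $n_0=4m$ times, in a fixed order. Afterwards, for an arm with observations $(z_s,y_s)_{s\le n}$, it computes
$$(\hat\alpha,\hat\gamma)=\arg\min_{\alpha,\gamma}\ \frac1n\sum_{s=1}^n(y_s-\alpha-\gamma\cdot z_s)^2+\lambda\|\gamma\|^2 .$$
The penalty is added to the average loss, as in weight decay, and the intercept is not penalized. In round $t$ the policy pulls the arm with the largest *score*
$$f_{t,a}=\hat\alpha_a+\hat\gamma_a\cdot z_{t,a}$$
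and refits that arm. Ties have probability zero. From now on, $R_T$ and $R_T^*$ refer to this policy.

**Remark 1.** The warm start does not solve the problem by itself. Take two arms with gap $n_0^{-1/2}$, and let the policy compare sample means. With constant probability it abandons the better arm forever. Its worst-case regret is therefore $T^{1-o(1)}$ whenever $n_0=T^{o(1)}$.

## 4. Analysis of the Regret

We first give two ways in which the policy can fail, and then prove the upper bounds. Unless stated otherwise, the results hold for both designs.

### 4.1. Lower Bound Analysis

With few covariates, all the fitted coefficients can be small by chance.

**Theorem 1 (Few covariates do not suffice).** *There is an absolute constant $C$ such that, for $K=2$, $m\ge1$, $\lambda\ge0$ and $T\ge8m$,*
$$R_T^*\ge T\,(2mL)^{-Cm}.$$
*In particular, $R_T^*\ge T^{1-o(1)}$ if $m=o(\log T/\log\log T)$.*

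With more covariates, the relevant parameter is $\kappa=\sqrt m/\lambda$. After $n$ pulls, the spurious part of an arm's score has standard deviation close to $\kappa/\sqrt n$.

**Theorem 2 (Too much shrinkage is costly).** *Fix $K\ge2$ and $0<\kappa^2\le5/2$. If $L^{10}\le m\le T^{o(1)}$ and $\lambda=\sqrt m/\kappa$, then*
$$R_T^*\ge T^{1-\kappa^2/5-o(1)}.$$

### 4.2. Greedy Policy is Nearly Minimax Optimal

**Theorem 3 (Upper bounds).** *Fix $\kappa>0$, and let $m\ge L^{10}$ and $\lambda=\sqrt m/\kappa$. The following hold for all large $T$, all $K\le T$ and all $\mu$.*

1. *If $\kappa^2\ge5$, then $R_T(\mu)\le4Km+CL^{11}\sqrt{KT}$.*
2. *If $\kappa^2\ge10$, then $R_T(\mu)\le4Km+CKL^{20}/\Delta_{\min}$, where $\Delta_{\min}$ is the smallest positive gap to the best mean.*
3. *If $0<q\le1/2$ and $q<\kappa^2/5$, then $R_T(\mu)\le4Km+(KL)^CT^{1-q}$.*

*The constant $C$ and the threshold on $T$ depend only on $\kappa$ and $q$.*

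With $m=\lceil L^{10}\rceil$, part 1 matches (1) up to logarithmic factors. Part 3, Theorem 2 and (1) together determine the exponent for every $\kappa$.

**Corollary 1 (Exact regret exponent).** *Fix $K\ge2$ and $\kappa>0$. If $L^{10}\le m\le T^{o(1)}$ and $\lambda=\sqrt m/\kappa$, then*
$$\lim_{T\to\infty}\frac{\log R_T^*}{\log T}=\max\Big\{\frac12,\ 1-\frac{\kappa^2}5\Big\}.$$

**Remark 2.** Informally, the constant 5 arises as follows. In a sample mean, the $j$th of $n$ shocks has weight $1/n$. For an arm that is being neglected, a bad shock also makes all later observations more selective. This raises its weight in the intercept to $(1+\log(n/j))/n$. The variance is therefore multiplied by $\int_0^1(1-\log x)^2dx=5$.

**Remark 3.** The policy's choices are unchanged by any increasing affine transformation of the rewards. Hence $m$ and $\lambda$ can be chosen without knowing the reward range or the common noise variance.

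### 4.3. Least Squares Without a Penalty

Polynomial savings over linear regret do not require a penalty.

**Theorem 4 (Least squares).** *In the separate design, let $m\ge L^{10}$ and $0\le\lambda\le L$. There is an absolute constant $C$ such that, for all large $T$ and all $K\le T$,*
$$R_T^*\le4Km+C\sqrt m\,L^8K^{1/4}T^{3/4}.$$

## 5. Conclusions and Discussion

Contexts need not affect rewards in order to rescue the greedy policy. Fitting polylogarithmically many irrelevant covariates gives nearly minimax regret in the multi-armed bandit, and the penalty determines the regret exponent exactly.

Several questions remain. We have not optimized the logarithmic factors, and they are too large for the bounds to be numerically useful. The number of covariates needed lies between $\log T/\log\log T$ and $\log^{10}T$. We do not know whether the exponent $3/4$ in Theorem 4 is tight. Finally, our proofs use Gaussian covariates and a separate fit for each arm. In linear bandits and Markov decision processes, selection bias can accumulate across directions or stages, and our results do not cover those settings.

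## Appendix A. Proofs

### A.1. Preliminaries

We call the setting of Theorem 3 the *ridge case* and that of Theorem 4 the *least squares case*. In both, $T$ is large and arm 1 is optimal. We assume $Kn_0<T$, since otherwise the upper bounds are trivial. Constants $c,C>0$, including those in $O(\cdot)$, depend only on $\kappa$ and $q$ and may change from line to line.

We use four standard facts. The first two follow from the maximal inequality for exponential supermartingales.

- **(F1)** Let $M_k=\sum_{s\le k}w_s\eta_s$, where, given the past, $w_s$ is known and $\eta_s$ is standard normal. The probability that some $k$ has $|M_k|\ge x$ and $\sum_{s\le k}w_s^2\le v$ is at most $2e^{-x^2/(2v)}$.
- **(F2)** Let $\eta_t\in[0,B]$ be adapted, with conditional means $p_t$. With probability at least $1-2e^{-x}$, for all $k$,
$$\tfrac12\sum_{t\le k}p_t-Bx\le\sum_{t\le k}\eta_t\le2\sum_{t\le k}p_t+Bx .$$
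- **(F3)** For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix are within $\sqrt m+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001).
- **(F4)** For $h,x\ge0$, the standard normal upper tail $Q$ satisfies $Q(h+x)\le e^{-hx}Q(h)$ and $c\,e^{-h^2/2}/(1+h)\le Q(h)\le\frac12e^{-h^2/2}$.

Outside Section A.2, each high-probability estimate is taken with failure probability at most $T^{-10}$. There are $O(T^4)$ of them, so they all hold on an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-T^{-2}$.

Fix an arm with mean $\mu_a$, and let $z_s,\varepsilon_s$ be the covariate and the noise at its $s$th pull. Let $\bar z_n$ be the mean of $z_1,\dots,z_n$, and define
$$V_n=\frac1n\sum_{s\le n}(z_s-\bar z_n)(z_s-\bar z_n)^\top,\qquad S_n=\sum_{s\le n}\varepsilon_sz_s,\qquad X_n=-\sum_{s\le n}\varepsilon_s .$$
After $n\ge n_0$ pulls, the fitted slope is
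$$\hat\gamma_n=\tfrac1n(V_n+\lambda I)^{-1}(S_n+X_n\bar z_n).\tag{2}$$
Put $u_n=\hat\gamma_n/\|\hat\gamma_n\|$. The score at a new covariate $z$ is
$$\mu_a-\frac{X_n}n+\hat\gamma_n\cdot(z-\bar z_n)=\mu_a+\|\hat\gamma_n\|\,(u_n\cdot z-d_n),\qquad d_n=u_n\cdot\bar z_n+\frac{X_n}{n\|\hat\gamma_n\|}.\tag{3}$$
Thus the score exceeds the true mean with conditional probability $Q(d_n)$. For $s>n_0$, let $\xi_s=u_{s-1}\cdot z_s$, and put
$$Y_n=\frac1n\sum_{n_0<s\le n}\sqrt s\,\xi_s .$$

**Lemma 1.** *On $\mathcal G$, the following hold for every arm and every count $n\ge n_0$ that it reaches.*

*(a) We have $|X_n|\le C\sqrt{nL}$ and $\|\bar z_n\|\le C\sqrt L$. In every round, $\|z_{t,a}\|^2\le2m$, and the projection of $z_{t,a}$ on the span of the arm's current $\hat\gamma,S,\bar z$ has norm at most $C\sqrt L$.*

*(b) We have $\|\hat\gamma_n\|\ge g/\sqrt n$, and every score computed from $n$ pulls is within $r/\sqrt n$ of $\mu_a$. In the ridge case, $g=\kappa/2$ and $r=C\sqrt L$. In the least squares case, $g=c\sqrt m/L$ and $r=C\sqrt m\,L^{7/2}$. In both cases, $r\le gL^5$.*

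*(c) In the ridge case, $d_n=(X_n/\kappa+Y_n)/\sqrt n+O(L^{-3})$.*

*(d) In the ridge case with the shared design, the current directions $u,u'$ of any two arms satisfy $|u\cdot u'|\le L^{-3}$.*

*In the ridge case, the lemma holds for any rule that chooses arms after the warm start from past observations and current covariates.*

We prove the theorems first and return to Lemma 1 in Section A.6.

In the ridge case, (a) and (b) give $|d_n|\le C\sqrt L$. Replacing $\sqrt n$ by $\sqrt{n+1}$ in (c) therefore preserves the error bound. For $s>n_0$ we obtain two forms of the same recursion:
$$Y_s=\Big(1-\frac1s\Big)Y_{s-1}+\frac{\xi_s}{\sqrt s}=Y_{s-1}+\frac{X_{s-1}}{\kappa s}+\frac{\xi_s-d_{s-1}+O(L^{-3})}{\sqrt s}.\tag{4}$$

### A.2. Proof of Theorem 1

Take $\mu=(1,0)$, and consider the auxiliary policy that always pulls arm 2 after the warm start. Under it, each arm's observed covariates are independent Gaussians. By (2) and (3), a score based on $n$ pulls equals $\mu_a+\sum_sw_s\varepsilon_s$. The weights depend only on the covariates and satisfy
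$$\sum_sw_s=1,\qquad\sum_sw_s^2\le\frac1n+(z-\bar z_n)^\top(nV_n)^{-1}(z-\bar z_n).$$
The last term has Hotelling's distribution $(1+1/n)\chi^2_m/\chi^2_{n-m}$.

For arm 2, take a union bound over $n\ge4m$, using $\mathbb P(\chi_k^2\le xk)\le(ex)^{k/2}$ and the usual upper tails. With probability at least $0.9$, for all such $n$ the squared score is at most $C(m+\log n)(\log n)/n$. On this event, all scores of arm 2 are at least $-B$, where $B=C\sqrt{\log(4m)}$.

For arm 1, the matrix $n_0V_{n_0}$ is Wishart with $4m-1$ degrees of freedom. Its smallest eigenvalue is at least $cm$ with probability at least $0.95$. This follows from (F3) for large $m$, and from almost sure nonsingularity for the finitely many remaining $m$. With probability at least $0.95$, we also have $\|z_{t,1}-\bar z_{n_0}\|^2\le C(m+L)$ for all $t\le T$. Hence, with probability at least $0.9$, arm 1 has $\sum_sw_s^2\le CL$ in every round.

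These events are independent of the noise of arm 1. Let $\eta=c/\sqrt{mL}$. The event
$$|\varepsilon_{1,s}+B+3|\le\eta\quad\text{for all }s\le4m$$
has probability at least $(c\eta e^{-(B+4)^2/2})^{4m}\ge(2mL)^{-Cm}$. When all the events hold, Cauchy–Schwarz bounds every score of arm 1 by
$$1-(B+3)+\eta\sqrt{4m\cdot CL}<-B .$$
The greedy policy then coincides with the auxiliary one and loses $T-4m\ge T/2$. Adjusting $C$ completes the proof. ∎

### A.3. Proof of Theorem 2

Let $n_1=\lceil n_0L\rceil$, $T'=\lceil Kn_1L\rceil$ and $L'=\log T'$. Then $L'=o(L)$. Take $\mu_1=\Delta=n_1^{-1/2}$ and all other means zero. Quantities without an arm index refer to arm 1.

*Step 1: the other arms get ahead.* Consider the auxiliary policy that plays greedily among arms $2,\dots,K$ after the warm start. Apply Lemma 1 to it with horizon $T'$, and put $B=C\sqrt{L'/n_0}\ge\Delta$. With probability at least $1/2$, for all $Kn_0<t\le T'$,
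$$f_{t,2}\ge-B\quad\text{and}\quad\hat\gamma_{n_0}\cdot(z_{t,1}-\bar z_{n_0})\le B .$$
This event involves the noise of arm 1 only through the deviations of its first $n_0$ shocks from their mean. It is therefore independent of $X_{n_0}$.

The event $X_{n_0}/n_0>3B$ has probability at least $e^{-CL'}$. When both events hold, (3) gives $f_{t,1}<-B$ throughout these rounds. Hence, under the greedy policy,
$$E_1=\{X_{n_0}\ge0,\text{ and arm 1 is not pulled in rounds }Kn_0+1,\dots,T'\}$$
has probability at least $T^{-o(1)}$. It is independent of $(\varepsilon_{1,s})_{s>n_0}$.

*Step 2: the bias accumulates.* On $E_1$, some other arm has at least $n_1L/2$ pulls by round $T'$. On $\mathcal G$, its later scores are at least $-C/\sqrt{n_1}$, by Lemma 1(b). So, by (3), while arm 1 has $n\le n_1$ pulls, it can be pulled only if
$$u_n\cdot z_{t,1}\ge d_n-C_1,\tag{5}$$
for a constant $C_1$. Suppose it reaches $n_1$ pulls. Insert (5) in the second form of (4), sum over $s$, and use Lemma 1(c) and $X_{n_0}\ge0$. This gives
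$$d_{n_1}\ge\frac1{\kappa\sqrt{n_1}}\Big(X_{n_1}+\sum_{n_0<s\le n_1}\frac{X_{s-1}}s\Big)-C_2\ge\Gamma-C_2,$$
where $C_2$ is a constant and
$$\Gamma=-\frac1{\kappa\sqrt{n_1}}\sum_{n_0<j\le n_1}\Big(1+\sum_{j<s\le n_1}\frac1s\Big)\varepsilon_{1,j}.$$
The variable $\Gamma$ is centered Gaussian and independent of $E_1$. Since $n_0/n_1\to0$, its variance tends to $\kappa^{-2}\int_0^1(1-\log x)^2dx=5/\kappa^2$. Thus
$$E_2=\{\Gamma\ge\sqrt{2L}+C_1+C_2\}$$
has probability $T^{-\kappa^2/5+o(1)}$.

*Step 3: the arm is abandoned.* Let $E_3$ be the event that either arm 1 never reaches $n_1$ pulls, or $u_{n_1}\cdot z_{t,1}<\sqrt{2L}$ in all rounds after it does. The history at the $n_1$th pull determines $E_1$ and $E_2$. Given that history, $E_3$ fails with probability at most $TQ(\sqrt{2L})\le1/2$.

On $E_1\cap E_2\cap E_3\cap\mathcal G$, condition (5) rules out an $(n_1+1)$th pull. Therefore
$$R_T(\mu)\ge\Delta(T-n_1)\big(\tfrac12\mathbb P(E_1)\mathbb P(E_2)-T^{-2}\big)\ge T^{1-\kappa^2/5-o(1)}.\qquad∎$$

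### A.4. Proof of Theorem 3

Let $N_a(t)$ be the number of pulls of arm $a$ before round $t$, and write $n(t)=N_1(t)$. Quantities without an arm index again refer to arm 1. After the warm start, $f_{t,a_t}\ge f_{t,1}$, so on $\mathcal G$ Lemma 1(b) gives
$$\mu_1-\mu_{a_t}\le\frac r{\sqrt{n(t)}}+\frac r{\sqrt{N_{a_t}(t)}}.\tag{6}$$
The realized regret on $\mathcal G$ is therefore at most
$$4Km+2r\sqrt{KT}+r\sum_{t>Kn_0}n(t)^{-1/2}.\tag{7}$$
The complement of $\mathcal G$ contributes at most $1/T$ to the expectation.

It remains to show that $n(t)$ grows quickly. Define
$$\delta=L^{-2},\qquad J=KL^{14},\qquad A=\sqrt{2\log(JL^3)},$$
$$\zeta_t=u_{n(t)}\cdot z_{t,1},\qquad\mathcal I_n=\{t:Kn_0<t\le T,\ n(t)\le n\}.$$
Note that $A\le C\sqrt L$ and that $\zeta_t$ is standard normal given the past. The set $\mathcal I_n$ is an initial segment of the rounds after the warm start.

**Lemma 2.** *In either the ridge case or the least squares case, let $h_n\ge\max\{d_n+\delta,A\}$ be determined by the first $n$ observations of arm 1. On $\mathcal G$, for all $n\ge n_0$,*
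$$\sum_{t\in\mathcal I_n}Q(h_{n(t)})\le Cn,\qquad\sum_{t\in\mathcal I_n}(\zeta_t-h_{n(t)})_+\le Cn .$$

We prove this lemma in Section A.4.1. Here we apply it with $h_n=\max\{d_n+\delta,A\}$.

*Step 1: comparison with a recursion driven by noise alone.* Put $o_s=(\xi_s-h_{s-1})_+$. Use the second form of (4) when $h_{s-1}=d_{s-1}+\delta$, and the first form otherwise. This gives
$$Y_s\le\max\Big\{Y_{s-1}+\frac{X_{s-1}}{\kappa s},\ \Big(1-\frac1s\Big)Y_{s-1}+\frac A{\sqrt s}\Big\}+\frac{1+o_s}{\sqrt s}.$$
Define $U_{n_0}=0$ and
$$U_s=\max\Big\{U_{s-1}+\frac{X_{s-1}}{\kappa s},\ \Big(1-\frac1s\Big)U_{s-1}\Big\},\qquad p_s=\frac1s\sum_{j\le s}\sqrt j .$$
The sequence $p_s$ is increasing, satisfies $p_s=(1-1/s)p_{s-1}+1/\sqrt s$, and is at most $\frac23\sqrt s+1/\sqrt s$. Induction on the two branches of the maximum yields
$$Y_n\le U_n+Ap_n+\sum_{n_0<s\le n}\frac{1+o_s}{\sqrt s}.$$
The last sum is at most $C\sqrt n$, by Lemma 2 and summation by parts. Set
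$$D_n=\frac{X_n/\kappa+U_n}{\sqrt n},\qquad D=\max_{n_0\le n\le T}(D_n)_+ .$$
These are functions of $(\varepsilon_{1,s})_{s\le T}$ alone. By Lemma 1(c), on $\mathcal G$ all thresholds satisfy
$$h_n\le H:=\max\{A,\ \tfrac23A+D+C\}.\tag{8}$$

*Step 2: the tail of $D$.* Unrolling the recursion shows that $D_n$ is the maximum of a finite deterministic family of linear forms
$$\frac1{\kappa\sqrt n}\Big(X_n+\sum_{n_0<s\le n}w_sX_{s-1}\Big),\qquad0\le w_s\le\frac1s .$$
In each form, the coefficient of $\varepsilon_{1,j}$ has absolute value at most $(1+\log(n/j))/(\kappa\sqrt n)$ for $j\le n$. The squared coefficients sum to at most
$$\kappa^{-2}\int_0^1(1-\log x)^2dx=5/\kappa^2 .$$
Hence the maximum of $D_n$ over a block $N\le n<2N$ is $\sqrt5/\kappa$-Lipschitz in the noise. By Doob's inequality, its mean is at most
$$\frac1{\kappa\sqrt N}\,\mathbb E\Big[\max_{k\le2N}|X_k|+\sum_{s\le2N}\frac{|X_{s-1}|}s\Big]\le C .$$
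A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2b^2)}$ (Boucheron et al. 2013, Theorem 5.6). A union bound over $O(L)$ blocks gives
$$\mathbb P(D\ge C+x)\le CL\,e^{-\kappa^2x^2/10},\qquad x\ge0.\tag{9}$$

*Step 3: the regret.* On $\mathcal G$ we also have $h_n\le C\sqrt L$. Lemma 2, (F4) and (8) give
$$|\mathcal I_n|\le Wn,\qquad W=C\sqrt L\,e^{H^2/2}.$$
The $j$th round after the warm start therefore has $n(t)\ge j/W$. The last term of (7) is at most $2r\sqrt{WT}$.

By Cauchy–Schwarz, $(\frac23A+x)^2\le A^2+\frac95x^2$. Since $e^{A^2/2}=KL^{17}$,
$$W\le CKL^{35/2}\exp\big(\tfrac9{10}(D+C)^2\big).$$
If $\kappa^2\ge5$, then $\kappa^2/10>9/20$, and (9) gives $\mathbb E\sqrt W\le C\sqrt K\,L^{10}$. This proves part 1.

If $\kappa^2\ge10$, then (9) gives $\mathbb EW\le CKL^{19}$. By (6), a pull of an arm with gap $\Delta_a>0$ requires $\Delta_a\le2r/\sqrt{N_a(t)}$ or $\Delta_a\le2r\sqrt{W/j}$. Pulls of the first kind cost at most $4r^2/\Delta_a$ for each arm. Pulls of the second kind have $j\le4r^2W/\Delta_{\min}^2$, and together cost at most $8r^2W/\Delta_{\min}$. This proves part 2.

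For part 3, use
$$\min\{T,2r\sqrt{WT}\}\le2r\,T^{1-q}W^q .$$
Choose $\eta>0$ with $q(1+\eta)<\kappa^2/5$. By (8), $H^2\le(1+\eta)(D+C)^2+(1+1/\eta)A^2$. Then (9) gives $\mathbb EW^q\le(KL)^C$. ∎

#### A.4.1. Proof of Lemma 2

Let $\ell_t=\mu_1+\delta g/\sqrt{n(t)}$. On $\mathcal G$,
$$\#\{t\in\mathcal I_n:\text{some score exceeds }\ell_t\}\le Jn.\tag{10}$$
Indeed, in such a round the chosen arm's score exceeds its own mean by more than $\delta g/\sqrt n$. By Lemma 1(b), that arm has fewer than $nr^2/(\delta g)^2\le nL^{14}$ pulls. This can happen at most $nL^{14}$ times for each arm.

Write $\mathbb P_t$ for probability given the past, and define
$$E_{t,1}=\{\zeta_t>h_{n(t)}\},\qquad E_{t,a}=\{f_{t,a}>\ell_t\}\quad(a\ne1).$$
Each event says that a standard normal variable exceeds a known threshold. Two of these variables have correlation zero in the separate design. In the shared design, their correlation is at most $L^{-3}$ in absolute value, by Lemma 1(d).

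On the square $[-4\sqrt L,4\sqrt L]^2$, their joint density is therefore at most $3/2$ times the product of the marginals. The complement of the square has probability at most $2T^{-8}$. Thus, for $a\neq b$,
$$\mathbb P_t(E_{t,a}\cap E_{t,b})\le\tfrac32\,\mathbb P_t(E_{t,a})\,\mathbb P_t(E_{t,b})+2T^{-8}.\tag{11}$$
Let $\pi_t=\sum_{a\ne1}\mathbb P_t(E_{t,a})$. We split the rounds into two groups.

*Rounds with $\pi_t\ge1/3$.* The second moment inequality and (11) give
$$\mathbb P_t\Big(\bigcup_{a\ne1}E_{t,a}\Big)\ge\frac{\pi_t^2}{\pi_t+\frac32\pi_t^2+2K^2T^{-8}}\ge\frac15 .$$
By (F2) and (10), $\mathcal I_n$ contains at most $CJn$ such rounds. Each has $Q(h_{n(t)})\le Q(A)\le1/J$, so they contribute at most $Cn$ to the first sum.

*Rounds with $\pi_t<1/3$.* By (3) and Lemma 1(b), $E_{t,1}$ implies $f_{t,1}>\ell_t$. So arm 1 is pulled if $E_{t,1}$ occurs and no other $E_{t,a}$ does. By (11),
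$$\mathbb P_t(a_t=1)\ge\tfrac12Q(h_{n(t)})-2KT^{-8}.$$
Arm 1 is pulled at most $n$ times in $\mathcal I_n$. By (F2), these rounds also contribute at most $Cn$. This proves the first inequality.

For the second, (F4) gives $\mathbb E(\zeta-h)_+\le Q(h)$ for a standard normal $\zeta$ and $h\ge1$. Apply (F2) to $\min\{(\zeta_t-h_{n(t)})_+,C\sqrt L\}$. The truncation has no effect on $\mathcal G$, so the sum is at most $Cn+CL^{3/2}\le Cn$. ∎

### A.5. Proof of Theorem 4

The separate design has the following property.

**(S)** Condition on the past and on the other arms' covariates in round $t$. A given arm is pulled exactly when $u\cdot z_{t,a}$ exceeds a known threshold $\theta_t$. Given also that it is pulled, $u\cdot z_{t,a}$ is a standard normal variable conditioned to exceed $\theta_t$. The component of $z_{t,a}$ orthogonal to $u$ is an independent standard Gaussian vector in that subspace.

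We use the notation of Section A.4, now with $h_n=\max\{d_n+\delta,\|\bar z_n\|,A\}$. By (3) and Lemma 1, on $\mathcal G$ we have $d_n\le\|\bar z_n\|+CL^{3/2}/\sqrt m\le\|\bar z_n\|+\delta$. Hence
$$h_n\le\max\{\|\bar z_n\|,A\}+2\delta.\tag{12}$$

*Step 1: a sharp bound on overshoots.* Let $e_s=h_{s-1}(|\xi_s|-h_{s-1})_+$. We claim that on $\mathcal G$,
$$\sum_{n_0<s\le n}e_s\le(1+2/L)\,n.\tag{13}$$

If $\theta_t>h_{n(t)}$, then another arm's score exceeds $\ell_t$. By (10), $\mathcal I_n$ contains at most $Jn$ such rounds. They are identified before $z_{t,1}$ is revealed. So, by (F2), at most $2Jne^{-A^2/2}+CL\le3n/L^3$ of them have $|\zeta_t|>A$. Each of these contributes at most $CL$ to (13), and the others contribute nothing. The total is at most $n/L$.

Now consider a pull with $\theta_t\le h$, where $h=h_{s-1}\ge1$, and let $x\ge0$. If $\theta_t\ge-h$, then (S) bounds the conditional probability of $e_s>x$ by $Q(h+x/h)/Q(h)$. If $\theta_t<-h$, it is bounded by $4Q(h+x/h)$. By (F4), both quantities are at most $e^{-x}$.

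The conditional moment generating function of $e_s$ at $\eta=1/(2L)$ is thus at most $(1-\eta)^{-1}\le e^{\eta+\eta^2}$. By Markov's inequality, these pulls contribute more than $(1+1/L)n$ with probability at most $e^{-n/(4L^2)}$. This proves (13).

*Step 2: the mean covariate moves slowly.* We have the identity
$$\|\bar z_s\|^2-\|\bar z_{s-1}\|^2=\frac2s\big(\bar z_{s-1}\cdot z_s-\|\bar z_{s-1}\|^2\big)+\frac{\|z_s-\bar z_{s-1}\|^2}{s^2}.$$
By Lemma 1(a), each increment is at most 1, and the final terms sum to at most $Cm/n_0\le C$ over $s>n_0$. Decompose
$$\bar z_{s-1}\cdot z_s=(u_{s-1}\cdot\bar z_{s-1})\,\xi_s+\bar z_{s-1}^{\perp}\cdot z_s,$$
where $\perp$ denotes the component orthogonal to $u_{s-1}$. By (S), the terms $(2/s)\bar z^\perp_{s-1}\cdot z_s$ are conditionally centered Gaussian, with total variance at most $CL/n_0$ on $\mathcal G$. By (F1), their partial sums are at most 1 in absolute value.

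When $\|\bar z_{s-1}\|\ge A$, (12) gives
$$(u_{s-1}\cdot\bar z_{s-1})\,\xi_s-\|\bar z_{s-1}\|^2\le\|\bar z_{s-1}\|\big(|\xi_s|-\|\bar z_{s-1}\|\big)\le e_s+C\delta\sqrt L .$$
The initial value $\|\bar z_{n_0}\|^2$ has law $\chi^2_m/(4m)$, so it is below 1 on $\mathcal G$. Sum the identity from the last index up to $n$ at which $\|\bar z_s\|<A$. Since $\delta L^{3/2}\le1$, we obtain
$$\|\bar z_n\|^2\le A^2+2\sum_{n_0<s\le n}\frac{e_s}s+C\le A^2+2\log n+C .$$
The last step uses (13), summation by parts and $\log n\le L$.

*Step 3: the regret.* By (12), $h_s^2\le A^2+2\log n+C$ for all $s\le n$. Lemma 2 and (F4) give
$$|\mathcal I_n|\le Cn\sqrt L\,e^{A^2/2}\,n\le KL^{18}n^2 .$$
The $j$th round after the warm start therefore has $n(t)\ge(j/(KL^{18}))^{1/2}$. Substituting in (7), with $r=C\sqrt m\,L^{7/2}$ and $K\le T$, proves the theorem. ∎

### A.6. Proof of Lemma 1

*Part (a).* Gaussian and chi-square tail bounds give
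$$|X_n|\le C\sqrt{nL},\qquad\sum_{s\le n}\varepsilon_s^2=n+O(\sqrt{nL}),\qquad\|z_{t,a}\|^2=m+O(\sqrt{mL}).$$
They also give the projection bound, because the span has dimension at most three and is fixed before the round. During the warm start we use the span of $S$ and $\bar z$ only.

Apply (F3) with $x=C\sqrt{nL}$ to each of the at most $T^n$ sets of $n$ rounds. By a union bound, however the rounds are selected,
$$V_n+\bar z_n\bar z_n^\top=\frac1n\sum_{s\le n}z_sz_s^\top\preceq CL\,I.\tag{14}$$
This bounds $\|\bar z_n\|$. It also shows that $Z_k=\sum_{s\le k}z_s$ has norm at most $Cn\sqrt L$ for $k\le n$.

*The size of $S_n$.* Fix $n\ge n_0$. For $k\le n$,
$$\|S_k\|^2=\sum_{s\le k}\|z_s\|^2\varepsilon_s^2+2\sum_{s\le k}\varepsilon_s\,z_s\cdot S_{s-1}.$$
The first sum is increasing and equals $mn(1+O(L^{-4}))$ at $k=n$. Up to and including the first $k$ with $\|S_k\|>2\sqrt{mn}$, the weights $z_s\cdot S_{s-1}$ are $O(\sqrt{Lmn})$. By (F1), the second sum is then $O(Ln\sqrt m)=O(L^{-4}mn)$. So no such $k$ exists, and
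$$\max_{k\le n}\|S_k\|\le2\sqrt{mn},\qquad\|S_n\|=\sqrt{mn}\,(1+O(L^{-4})).\tag{15}$$
In (2), it follows that $\|X_n\bar z_n\|\le CL\sqrt n=O(L^{-4})\|S_n\|$.

*Part (b), ridge case.* By (14), $\|V_n\|/\lambda=O(L^{-4})$. Thus (2) and (15) give
$$\|\hat\gamma_n\|=\frac\kappa{\sqrt n}\big(1+O(L^{-4})\big),\qquad\Big\|u_n-\frac{S_n}{\sqrt{mn}}\Big\|=O(L^{-4}).\tag{16}$$
By (3) and (a), the error of a score is at most
$$C\sqrt{L/n}+C\sqrt L\,\|\hat\gamma_n\|.\tag{17}$$
Together these prove (b) in the ridge case.

*Part (c).* By (16) and (a),
$$d_n=\frac{X_n}{\kappa\sqrt n}+\frac{S_n\cdot Z_n}{n^{3/2}\sqrt m}+O(L^{-7/2}).$$
Splitting the double sum $S_n\cdot Z_n$ by the order of its indices gives
$$S_n\cdot Z_n=\sum_{s\le n}\varepsilon_s\,z_s\cdot Z_s+\sum_{s\le n_0}z_s\cdot S_{s-1}+\sum_{n_0<s\le n}z_s\cdot S_{s-1}.$$
In the first sum, the weights are known before $\varepsilon_s$ is revealed. They are at most $2m+C\sqrt L\|Z_{s-1}\|\le CnL$ in absolute value, so (F1) bounds the sum by $C(nL)^{3/2}$. In the second sum, the covariates are not selected, so (F1) and (15) bound it by $Cn_0\sqrt{mL}$. After division by $n^{3/2}\sqrt m$, both sums are $O(L^{-7/2})$.

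For $s>n_0$, the vector $S_{s-1}-\sqrt{ms}\,u_{s-1}$ lies in the span from (a). By (16), its norm is $O(L^{-4}\sqrt{ms})$. Hence $z_s\cdot S_{s-1}=\sqrt{ms}\,(\xi_s+O(L^{-7/2}))$. The third sum, divided by $n^{3/2}\sqrt m$, is therefore $Y_n/\sqrt n+O(L^{-7/2})$. This proves (c).

*Part (d).* Let $S,S'$ belong to two arms with counts $n,n'\ge n_0$. Each earlier pull of the first arm changed $S\cdot S'$ by $\varepsilon\,z\cdot S'$, and symmetrically for the second. By (a) and (15), the squared weights sum to at most $CLmnn'$. So (F1) gives $|S\cdot S'|\le CL\sqrt{mnn'}$. With (16), this yields $|u\cdot u'|=O(L^{-4})$.

Nothing so far has used the greedy rule, which proves the last assertion of the lemma.

*Part (b), least squares case.* By (14), $\|V_n+\lambda I\|\le CL$, so (2) and (15) give $\|\hat\gamma_n\|\ge c\sqrt{m/n}/L$. By (2) and (17), it remains to prove
$$\lambda_{\min}(V_n)\ge c/L^3 .$$
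Put $w_k=z_{2k}-z_{2k-1}$. The total scatter of a sample dominates the sum of the scatters of disjoint subsamples, so
$$nV_n\succeq n_0V_{n_0}+\tfrac12\sum_{n_0/2<k\le n/2}w_kw_k^\top .$$
By (F3), $\lambda_{\min}(n_0V_{n_0})\ge m/2$. This suffices for $n\le mL^3$.

For larger $n$, we use the following consequence of Tropp (2011, Theorem 3.1). Let $M_k$ be adapted $m\times m$ matrices with $0\preceq M_k\preceq bI$, and suppose their conditional means sum to at least $\nu I$ almost surely. Then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_kM_k\Big)\le\nu/2\Big)\le m\,(2/e)^{\nu/(2b)}.$$

Condition on everything in (S) at pull $2k$. Suppose that this pull occurs, that its threshold is at most $C\sqrt L$, and that $\|z_{2k-1}\|^2\le2m$. In that case set $M_k=w_kw_k^\top\mathbf 1\{\|w_k\|^2\le8m\}$. Otherwise set $M_k=I$. On $\mathcal G$, part (a) shows that $M_k=w_kw_k^\top$ whenever the pull occurs.

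In the first case, the truncated normal in (S) has density at most $C\sqrt L$, by (F4). For a unit vector $v$, the variable $v\cdot z_{2k}$ combines this truncated normal with an independent standard normal. One of the two coefficients is at least $1/\sqrt2$ in absolute value, so $v\cdot z_{2k}$ also has density at most $C\sqrt L$. Hence $|v\cdot w_k|\ge c/\sqrt L$ with conditional probability at least $3/4$. Also, $\|w_k\|^2\le8m$ with conditional probability at least $3/4$.

In both cases, then, the conditional mean of $M_k$ is at least $(c/L)I$. Apply the inequality with $b=8m$ and $\nu=cn/L$. For $n>mL^3$, it gives $\lambda_{\min}(V_n)\ge c/L$ except with probability $me^{-cL^2}$. ∎

## Appendix B. Extension to Non-Gaussian Rewards

Suppose the noise of arm $a$ is $\sigma_a\varepsilon_{a,s}$, with $0<\sigma_0\le\sigma_a\le1$. Let the $\varepsilon_{a,s}$ be independent and centered, with unit variance and a common sub-Gaussian constant. This includes Bernoulli rewards whose means are bounded away from 0 and 1. Then Theorem 4 still holds, and parts 1 and 2 of Theorem 3 hold for all sufficiently large $\kappa$. The constants may now depend on $\sigma_0$ and the sub-Gaussian constant.

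Three changes to the proofs suffice.

1. Fact (F1) and the bounds on $X_n$ and $\sum_s\varepsilon_s^2$ hold for sub-Gaussian noise with different constants.
2. Scaling an arm's noise by $\sigma_a$ scales $\hat\gamma_n$ and the score error, and leaves $u_n$ and $d_n$ unchanged. So Lemma 1 holds with $g$ replaced by $\sigma_0g$. Off $\mathcal G$, ties and zero slopes may be handled by any fixed rule.
3. In place of Gaussian concentration, use $D\le(3/\kappa)\max_{s\le T}|X_s|/\sqrt s$. Applying (F1) on dyadic blocks gives $\mathbb P(D\ge x)\le CLe^{-c\kappa^2x^2}$, with $c$ independent of $\kappa$. For large $\kappa$, this bound replaces (9).
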